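# The Exact Approximability of Least-Squares Model Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruning and quantization methods often alternate gradient steps with projections onto a set of compressed models. Their guarantees are specific to one format, and for pruning they become vacuous once the condition number $\kappa$ exceeds the compression ratio. We determine what polynomial-time algorithms can achieve for least-squares objectives. One algorithm attains the best possible approximation factor for *every* block format and *every* $\kappa$, and improving on it is NP-hard. It solves a semidefinite relaxation, draws a dense Gaussian model from the solution, and takes one projected gradient step.

For global pruning we obtain a sharp law in the previously vacuous regime. Suppose the error must be within a factor $1+o(1)$ of that of the best model of density $p$. As $p\to0$ and $\kappa p\to\infty$, the fraction of weights that can be removed in polynomial time is
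$$(1+o(1))\Big(\frac{6}{\pi e\,\kappa p}\Big)^{1/3}.$$
For quantization on any lattice, an $m$-times finer lattice can compete efficiently with the original one exactly when $\kappa\le m$.

## 1 Introduction

Finding the most accurate model in a compressed format is NP-hard, so theory usually relaxes the goal. The algorithm may use a richer format, and must compete with the best model in a poorer one. Peste, Iofinova, Vladu and Alistarh [1] justify Alternating Compressed/DeCompressed (AC/DC) training in this way. Their analysis of iterative hard thresholding (IHT) uses $O(\kappa^2k^*)$ weights to compete with a model that has $k^*$. For convex losses, the best known bound is $O(\kappa k^*)$ [5].

Their work raises two questions. The first concerns *formats*. AC/DC accepts any projection, succeeds empirically with 2:4 sparsity, and is proposed for quantization, but its theory covers only top-$k$ pruning. What can be guaranteed for a general format, and by which algorithm?

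The second concerns *conditioning*. For a model with $N$ weights, a bound of $O(\kappa k^*)$ says nothing once $\kappa\ge N/k^*$. At the 90% sparsity studied in [1], this happens at $\kappa=10$. How much can be pruned beyond that point?

We answer both questions for least squares. This is the problem for which IHT was introduced [2]. It is also the problem that post-training methods such as SparseGPT and GPTQ solve in each layer [8, 9].

**Contributions.**

- For every pair of block formats and every $\kappa$, we identify the optimal polynomial-time approximation factor, and give one algorithm that attains it (Theorem 1). This covers semi-structured sparsity, scalar and vector quantization, and their combinations.
- For global pruning, we show that the optimal factor for removing a fraction $\zeta$ of the weights, against the best model of density $p$, is asymptotically $\frac{\pi e}{6}\kappa p\zeta^3$, whenever this is at least one (Theorem 2). The elementary guarantee for magnitude pruning is about $\kappa\zeta$.
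- For lattice quantization, we show that the exact threshold is $\kappa=m$ (Theorem 3). A uniform grid therefore needs $\log_2\lceil\kappa\rceil$ additional bits per weight.

All lower bounds are NP-hardness results. They do not use the Unique Games or Small-Set Expansion hypotheses.

## 2 Related Work

Guarantees with relaxed sparsity go back to Natarajan [3]. Jain, Tewari and Kar [4] proved the $O(\kappa^2k^*)$ bound for IHT, and Axiotis and Sviridenko [5] obtained $O(\kappa k^*)$ through adaptive regularization. Lin, Mirrokni and Woodruff [6] give a conditional proof that the exponent of $\kappa$ cannot be lowered for least squares. These works use restricted condition numbers, whereas we use the ordinary one. Theorem 2 concerns the regime $\kappa k^*\gg N$, where their upper bounds remove no weights.

For quantization, Markov, Vladu, Guo and Alistarh [7] adapt the IHT analysis to Polyak-Łojasiewicz losses. They use a grid that is finer by a factor of order $\kappa^2$, and compete with a *randomly shifted* coarse grid. Theorem 3 competes with the fixed grid, for least squares.

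Our techniques come from approximation algorithms. Theorem 1 is modelled on Raghavendra's theorem [10] that one semidefinite program is optimal for all constraint satisfaction problems under the Unique Games Conjecture. The closest NP-hardness results are those of Guruswami, Raghavendra, Saket and Wu [11] and Briët, Regev and Saket [12]. The latter show, among other things, that Nesterov's factor $2/\pi$ for binary quadratic maximization [13] is optimal. We use their label cover subspace and their decoding argument.

Gaussian sampling from a relaxation is a known heuristic for integer least squares [14], and a related relaxation for sparse regression appears in [15]. To meet a global sparsity budget we use the conditioning technique of [16, 17]. Our main new observation is that an IHT step from a rescaled Gaussian sample is governed by exactly the quantity that governs the label cover reduction.

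## 3 Optimal Compression for Least Squares

### 3.1 Background and Assumptions

Fix a rational $\kappa>1$. The input consists of rational dense weights $w\in\mathbb R^N$ and a rational symmetric matrix $H$ with $\kappa^{-1}I\preceq H\preceq I$. The error of a model is
$$f(\theta)=(\theta-w)^\top H(\theta-w).$$
For a closed set $\mathcal B$ with nearest-point map $P_{\mathcal B}$, the *IHT step* from $y$ is $\theta=P_{\mathcal B}(y-H(y-w))$. It minimizes a quadratic upper bound on $f$ over $\mathcal B$, so
$$f(\theta)\le f(y)+2\langle H(y-w),\theta'-y\rangle+\|\theta'-y\|^2\qquad\text{for all }\theta'\in\mathcal B.\tag{1}$$

**Formats.** A *format* is a nonempty closed set in $\mathbb R^d$, with $d$ fixed, whose nearest-point map takes rational points to rational points in polynomial time. Examples are finite rational codebooks, rational lattices, and the 2:4 format of vectors in $\mathbb R^4$ with at most two nonzeros.

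Given formats $A\subseteq B$ and $N=dn$, let $\mathrm{OPT}=\min_{A^n}f$. An algorithm *achieves factor $R$* if, with probability at least $2/3$, it returns $\theta\in B^n$ with $f(\theta)\le R\cdot\mathrm{OPT}$. The case $A=B$ is ordinary approximation. As usual, we treat semidefinite programs as solved exactly and Gaussians as sampled exactly; the slack $\epsilon$ in our statements absorbs numerical error.

**Tests.** The optimal factor is defined by a problem in dimension $d$. A *test* consists of a number $\eta\ge1/(\kappa-1)$ and a finitely supported random triple $(j,z,a)$, where:

1. the *type* $j$ determines a center $c=c_j\in\mathbb R^d$;
2. the displacement $z\in\mathbb R^d$ satisfies $\mathbb E[z\mid j]=0$;
3. the point $a$ lies in $A$.

Conditionally on $j$, let $\tilde z$ be a centered Gaussian with the same covariance as $z$. Define
$$Y=\mathbb E\|a-c-z\|^2+\eta\,\mathbb E\|z\|^2,\qquad X(\rho)=\mathbb E\,\mathrm{dist}(c+\rho\tilde z,B)^2+\eta\rho^2\,\mathbb E\|z\|^2,$$
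and
$$R_\kappa(A,B)=\sup_{\text{tests with }Y>0}\ \frac{\inf_{\rho\ge0}X(\rho)}{Y}.$$
Thus $Y$ is the cost of reaching $A$ with an arbitrary displacement, and $X$ is the cost of reaching $B$ with a Gaussian one. By Cauchy–Schwarz,
$$X(0)\le\mathbb E\|a-c\|^2\le(1+1/\eta)Y\le\kappa Y,\tag{2}$$
so $R_\kappa\le\kappa$.

**Theorem 1.** *Let $A\subseteq B$ be formats and let $\kappa>1$.*

*(i) For every $\epsilon>0$, factor $(1+\epsilon)\max\{1,R_\kappa(A,B)\}$ is achieved in polynomial time by Algorithm 1.*

*(ii) For every $R<R_\kappa(A,B)$, achieving factor $R$ is NP-hard.*

> **Algorithm 1: Relax, Sample, Project**
>
> 1. For each block $i$, form a polynomial-size candidate set $D_i\subseteq A$ (Section A.2).
> 2. Minimize $f(x)+\mathrm{tr}(H\Sigma)$ over distributions $\mu_i$ on $D_i$ and matrices $\Sigma\succeq0$, where $x_i$ is the mean of $\mu_i$ and the $i$-th diagonal block of $\Sigma$ is its covariance.
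> 3. For each $\rho$ in a finite grid, repeatedly draw a dense model $y\sim\mathcal N(x,\rho^2\Sigma)$ and take one IHT step from $y$ onto $B^n$.
> 4. Return the best model found.

Step 2 is a semidefinite program in the variables $\mu_i$ and $\Sigma+xx^\top$.

### 3.2 Applications to Pruning and Quantization

**Global pruning.** AC/DC applies the top-$k$ operator across all weights at once. This is a global constraint rather than a block format, but the same approach applies once the relaxation is strengthened. Here $\mathrm{OPT}=\min\{f(\theta):\|\theta\|_0\le pN\}$, and the output must have at least $\zeta N$ zeros.

**Theorem 2.** *For every $\epsilon>0$ there is $\delta>0$ such that the following holds. Fix rationals $p,\zeta\in(0,\delta)$ and $\kappa>1$, and let*
$$R=\frac{\pi e}{6}\,\kappa\,p\,\zeta^3.$$

*(i) Factor $(1+\epsilon)\max\{1,R\}$ is achievable in polynomial time.*

*(ii) If $R\ge1$, achieving factor $(1-\epsilon)R$ is NP-hard.*

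Setting $R=1$ gives the law stated in the abstract.

**Lattices and semi-structured sparsity.** Theorem 1 reduces questions about specific formats to calculations with tests.

**Theorem 3.** *Let $A$ be a nonzero rational lattice, $m\ge1$ an integer, and $B=A/m$. If $\kappa\le m$, factor $1+\epsilon$ is achievable in polynomial time for every $\epsilon>0$. If $\kappa>m$, this is NP-hard for some $\epsilon>0$.*

**Corollary 1.** *If $A=B$ is the 2:4 format, every factor below $1+(\frac12-\frac1\pi)(\kappa-1)$ is NP-hard.*

Magnitude pruning achieves factor $\kappa$. So, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient 2:4 method improves on that worst-case guarantee by a factor of more than $5.51$.

**Discussion.** Like AC/DC, Algorithm 1 passes through a dense model before compressing. The covariance $\Sigma$ describes directions in which the weights can move at little cost, and the sample moves along them.

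This explains the exponent in Theorem 2. If all weights equal one, zeroing a fraction $\zeta$ of them displaces the model by $\zeta N$ in squared norm. After a Gaussian perturbation the weights have positive density at zero, and the displacement drops to order $\zeta^3N$. The constant comes from the largest density that $\mathcal N(1,t^2)$ can have at zero, which is $1/\sqrt{2\pi e}$. The lower bound says that finding a better perturbation than a Gaussian one is NP-hard.

## 4 Conclusion, Limitations, and Future Work

For least squares, a single projected gradient step from a suitable random dense model is an optimal compression algorithm in every block format. The same method gives the sharp amount of global pruning possible in the ill-conditioned regime.

The results concern quadratic objectives, and make no claim about end-to-end training of neural networks. They are worst-case statements in terms of $\kappa$, so other spectral information may allow better guarantees. The algorithms are not designed to be practical, and the exponent of the running time in Theorem 2 depends on the parameters. We have not characterized factors below one, or evaluated $R_\kappa$ in closed form for the 2:4 format.

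## Appendix A: Proofs

### A.1 Overview

Every solution of the relaxation defines a test. Up to a common nonnegative term, its value is $nY$, and the expected error after rounding is at most $nX(\rho)$ (Section A.2). Conversely, every test defines a reduction in which satisfiable instances have error at most $nY$, and unsatisfiable ones have error essentially at least $n\inf X$ (Section A.3).

Sections A.4 and A.5 treat global pruning and specific formats. Two lemmas adapted from earlier work are proved in Section A.6.

### A.2 The Algorithm for Block Formats

*Proof of Theorem 1(i).* It suffices to obtain the statement with $O(\epsilon)$ in place of $\epsilon$.

**Candidates.** Let $E=\mathrm{dist}(w,A^n)^2$, so that $E/\kappa\le\mathrm{OPT}\le E$. If $E=0$, return $w$. Otherwise, each block of an optimum lies within distance $\sqrt{\kappa E}$ of $w_i$. Cover this ball by a rational net of radius $\epsilon\sqrt{E/(\kappa n)}$, and let $D_i$ be the projection of the net onto $A$.

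These sets have polynomial size. Some point of $\prod_iD_i$ is within distance $2\epsilon\sqrt{\mathrm{OPT}}$ of the optimum. Since $H\preceq I$, the value $V$ of the relaxation is at most $(1+2\epsilon)^2\,\mathrm{OPT}$.

**Rounding error.** Let $G\sim\mathcal N(0,\Sigma)$, and put
$$c=x-H(x-w),\qquad Z=(I-H)G,$$
$$\Delta=f(x)-\|x-c\|^2,\qquad T=\mathrm{tr}\big((H-H^2)\Sigma\big).$$
Both $\Delta$ and $T$ are nonnegative, because $H^2\preceq H$. For $y=x+\rho G$ we have $y-H(y-w)=c+\rho Z$. Completing the square in (1) gives
$$f(\theta)\le f(y)-\|H(y-w)\|^2+\mathrm{dist}(c+\rho Z,B^n)^2.$$
Taking expectations,
$$\mathbb Ef(\theta)\le\Delta+\mathbb E\,\mathrm{dist}(c+\rho Z,B^n)^2+\rho^2T.\tag{3}$$
Since $G-Z=HG$, the value of the relaxation has a matching decomposition:
$$V=\Delta+\mathbb E\|x+G-c-Z\|^2+T.\tag{4}$$

**The associated test.** For $h\in[1/\kappa,1]$ we have $(1-h)^2\le(\kappa-1)h(1-h)$. Hence $\mathbb E\|Z\|^2\le(\kappa-1)T$. Set $\eta=T/\mathbb E\|Z\|^2$, which is at least $1/(\kappa-1)$. If $Z=0$ almost surely, then $T=0$, and we take any admissible $\eta$.

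Let $j$ be a uniformly random block, with center $c_j$, and draw $a\sim\mu_j$. By Gaussian regression, $Z_j=K_jG_j+G'_j$ for a matrix $K_j$ and a Gaussian $G'_j$ independent of $G_j$. Put $z=K_j(a-x_j)+\xi_j$, where $\xi_j$ is independent, centered and finitely supported, with the covariance of $G'_j$.

Given $j$, the pair $(a,z)$ has the same mean and covariance as $(x_j+G_j,Z_j)$. So (3) and (4) become
$$\mathbb Ef(\theta)\le\Delta+nX(\rho),\qquad V=\Delta+nY.$$
We have $\inf X\le R_\kappa Y$ by definition, or by (2) if $Y=0$. The best $\rho$ therefore gives $\mathbb Ef(\theta)\le\max\{1,R_\kappa\}V$.

**Choosing $\rho$.** If $T=0$, take $\rho=0$. Otherwise, (2) shows that a minimizer satisfies $\rho^2T\le\kappa V$. The function $\sqrt{nX(\rho)}$ is Lipschitz with constant $(\mathbb E\|Z\|^2+T)^{1/2}\le\sqrt{\kappa T}$. So one of the values $\rho=k\epsilon\sqrt{V/(\kappa T)}$, for integers $0\le k\le\kappa/\epsilon$, gives
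$$\mathbb Ef(\theta)\le(1+\epsilon)^2\max\{1,R_\kappa\}V.$$
As $f\ge0$, Markov's inequality shows that the best of $O(1/\epsilon)$ samples is within a factor $1+\epsilon$ of this bound with probability at least $2/3$. ∎

### A.3 The Reduction

A label cover instance is a regular graph with a map $\pi_{ev}:[L]\to[L']$ for each edge $e$ and each endpoint $v$. A labeling $\ell$ satisfies $e=\{v,v'\}$ if $\pi_{ev}(\ell(v))=\pi_{ev'}(\ell(v'))$. We use the following result of [11], as stated in [12, Theorem 2.1].

**Smooth Label Cover.** *For all $\nu,\gamma>0$ there are constants $L,L',r$, with $r$ depending only on $\nu$, such that it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a $\nu$ fraction of the edges. This holds for instances in which:*

- *for each vertex $v$ and labels $l\ne l'$, at most a $\gamma$ fraction of the edges at $v$ have $\pi_{ev}(l)=\pi_{ev}(l')$;*
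- *every fiber of every $\pi_{ev}$ has at most $r$ elements;*
- *any $\xi$ fraction of the vertices spans at least a $\xi^2/2$ fraction of the edges.*

Let $\mathcal U$ be the linear space of families $(u_v)$, with $u_v\in\mathbb R^L$, such that
$$\sum_{l\in\pi_{ev}^{-1}(k)}u_v(l)=\sum_{l\in\pi_{ev'}^{-1}(k)}u_{v'}(l)\qquad\text{for all }e=\{v,v'\}\text{ and }k\in[L'].$$
It contains the indicator vectors of every satisfying labeling. Call a vector $u$ *$(C,\lambda)$-peaked* if $\|u\|_2\le C$ and $\|u\|_\infty\ge\lambda$.

**Lemma 1.** *For all $C,\lambda,\xi>0$, one can choose $\nu,\gamma$ so that the following holds. If some $u\in\mathcal U$ is $(C,\lambda)$-peaked on at least a $\xi$ fraction of the vertices, then some labeling satisfies at least a $\nu$ fraction of the edges.*

We state the reduction for a general penalty, so that it also applies to global pruning.

**Lemma 2.** *Fix a test with rational data. Let $b:\mathbb R^d\to[0,\infty]$ be such that $\varphi(y)=\inf_s\big(\|s-y\|^2+b(s)\big)$ is finite and continuous. Suppose that*
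$$0<X_0<\inf_{\rho\ge0}\big(\mathbb E\varphi(c+\rho\tilde z)+\eta\rho^2\,\mathbb E\|z\|^2\big).\tag{5}$$
*There is a polynomial-time map from SAT formulas to inputs $(H,w)$ with these properties:*

1. *If the formula is satisfiable, there is $\theta$ with $f(\theta)\le nY$ whose blocks have the distribution of $a$ as their empirical distribution.*
2. *Otherwise, $f(\theta)+\sum_ib(\theta_i)>nX_0$ for every $\theta$.*

*Proof.* By repeating types and outcomes, we may assume that $j$ is uniform on $[J]$, and that $(z,a)=(z_j(o),a_j(o))$ for an independent uniform $o\in[q]$.

Take a label cover instance, with parameters chosen below. Create one block for each triple $(v,j,\omega)$, where $\omega\in[q]^L$, and define
$$w_{v,j,\omega}=c_j,\qquad(\Lambda u)_{v,j,\omega}=\sum_{l}u_v(l)\,z_j(\omega_l).$$
Let $\Pi$ be the orthogonal projector onto $\Lambda\mathcal U$, and put $H=I-\Pi/(1+\eta)$. This matrix is rational and computable in polynomial time. Its eigenvalues are $1$ or $\eta/(1+\eta)\ge1/\kappa$. Moreover,
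$$f(\theta)=\min_{u\in\mathcal U}\big(\|\theta-w-\Lambda u\|^2+\eta\|\Lambda u\|^2\big).\tag{6}$$

Given a satisfying labeling $\ell$, take its indicator vectors as $u$, and set $\theta_{v,j,\omega}=a_j(\omega_{\ell(v)})$. The expression in (6) then equals $nY$. This proves the first property.

For the second, define for a vector $u$ of any length
$$\Psi(u)=\mathbb E\,\varphi\Big(c_j+\sum_lu(l)z_j(\omega_l)\Big)+\eta\|u\|_2^2\,\mathbb E\|z\|^2.$$
Given $j$, the variables $z_j(\omega_l)$ are independent and centered. So (6) implies
$$f(\theta)+\sum_ib(\theta_i)\ge n\,\mathbb E_v\Psi(u_v)\qquad\text{for some }u\in\mathcal U.\tag{7}$$

Choose $X_1$ strictly between $X_0$ and the infimum in (5). We claim that there are $C,\lambda>0$, independent of the length of $u$, such that $\Psi(u)\ge X_1$ unless $u$ is $(C,\lambda)$-peaked.

This is immediate if $z=0$ almost surely. Otherwise, the second term of $\Psi$ provides $C$. If no $\lambda$ worked, there would be a sequence of vectors with $\Psi(u)<X_1$, $\|u\|_\infty\to0$ and $\|u\|_2\to\rho\le C$. By the Lindeberg central limit theorem, $\sum_lu(l)z_j(\omega_l)$ would converge in distribution to $\rho\tilde z$, for each $j$. Since $\varphi$ is continuous and nonnegative, $\liminf\Psi(u)$ would be at least the infimum in (5), a contradiction.

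Now choose $\nu,\gamma$ from Lemma 1, with $\xi=1-X_0/X_1$. Suppose the left side of (7) is at most $nX_0$. Since $\Psi\ge0$, at least a $\xi$ fraction of the $u_v$ are peaked. By Lemma 1, the instance does not come from an unsatisfiable formula. ∎

*Proof of Theorem 1(ii).* We may assume $R>0$. Choose a test with $\inf X>RY>0$.

The test can be taken rational. Rational points are dense in $A$, since they include the projections of all rational points. The quantities $Y$ and $X(\rho)$ are continuous in the data, uniformly for bounded $\rho$. If $z$ is not identically zero, the term $\eta\rho^2\mathbb E\|z\|^2$ confines the minimization to bounded $\rho$. If it is, we leave it unchanged.

Apply Lemma 2 with $X_0=RY$, and with $b=0$ on $B$ and $b=\infty$ elsewhere. In the satisfiable case $\mathrm{OPT}\le nY$. In the other case, every point of $B^n$ has error greater than $nRY$. An algorithm with factor $R$ distinguishes the two. ∎

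### A.4 Global Pruning

*Proof of Theorem 2(ii).* Use a test with $d=1$, a single type, $c=1$ and $\eta=1/(\kappa-1)$. Let $a=1/p$ with probability $p$ and $a=0$ otherwise, and put $z=a-1$. For small $\delta$, the assumption $R\ge1$ implies $\kappa p\ge1$. Hence
$$Y=\frac{1-p}{(\kappa-1)p}\le\frac1{\kappa p}.$$

Let $\tau=\zeta\sqrt{\pi e/2}$ and $b(s)=\tau^2\mathbf 1[s\ne0]$, so that $\varphi(y)=\min\{y^2,\tau^2\}$. For every $t>0$, the density of $\mathcal N(1,t^2)$ at $y$ is at most $1/(\sqrt{2\pi e}\,|1-y|)$. Integrating $\tau^2-y^2$ over $[-\tau,\tau]$ gives, for every $\rho\ge0$,
$$\mathbb E\varphi(1+\rho\tilde z)\ge\tau^2-\frac{4\tau^3}{3\sqrt{2\pi e}\,(1-\tau)}=\tau^2-\frac{2\zeta\tau^2}{3(1-\tau)}.$$
For small $\delta$, Lemma 2 therefore applies with $X_0=(1-\zeta)\tau^2+(1-\epsilon)\zeta\tau^2/3$.

In the satisfiable case, a model with exactly $pN$ nonzeros has error at most $N/(\kappa p)$. Otherwise, every model with at least $\zeta N$ zeros has penalty at most $(1-\zeta)\tau^2N$, and so has error greater than
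$$(1-\epsilon)\frac{\zeta\tau^2N}{3}=(1-\epsilon)R\cdot\frac N{\kappa p}.\qquad∎$$

For the algorithm, the number of small weights in the sample must be concentrated. The next lemma provides the weak correlations needed for this.

**Lemma 3.** *Fix $\epsilon\in(0,1)$ and an integer $K$, and suppose $\mathrm{OPT}>0$. In polynomial time one can find $U$ with $0<U\le(1+\epsilon)^3\mathrm{OPT}$, a vector $x$, a matrix $\Sigma\succeq0$ and numbers $p_i\in[0,1]$ such that*
$$f(x)+\mathrm{tr}(H\Sigma)\le U,\qquad\sum_ip_i\le pN,\qquad x_i^2\le p_i(x_i^2+\Sigma_{ii}),\qquad\sum_{i,j}|\Sigma_{ij}|\le\frac{N\kappa U}{\sqrt K}.$$

*Proof of Theorem 2(i).* We prove factor $(1+O(\epsilon))\max\{1,R\}$, where all implied constants are absolute. Assume that $1/\epsilon$ is a large integer, and take $\delta=\epsilon^6$. If $\mathrm{OPT}=0$, return $w$. If $\zeta N<1/\epsilon$, then $N$ is bounded, and we find an optimum by exhaustive search.

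Otherwise apply Lemma 3, with $K$ chosen below. Draw $y\sim\mathcal N(x,p\Sigma)$, and take one IHT step onto the set of vectors with at least $\zeta N$ zeros. Write $g=H(y-w)$ and
$$E_1=\mathrm{tr}(H\Sigma),\qquad s^2=\frac{\kappa(E_1+\epsilon U)}N,\qquad\sigma_i^2=\Sigma_{ii}+\frac{\epsilon\kappa U}N,\qquad\tau=\zeta s\sqrt{\frac{\pi ep}2}.$$
Then $\sum_i\sigma_i^2\le Ns^2$ and $\sigma_i^2\ge\epsilon s^2/2$. Also,
$$\mathbb E\|g\|^2\le\mathbb Ef(y)=f(x)+pE_1\le U.$$
Let $\mathcal I$ be the set of indices with $p_i\le\epsilon$ and $\mathbb Eg_i^2\le U/(\epsilon N)$. By Markov's inequality, $|\mathcal I|\ge(1-2\epsilon)N$.

**Many weights are small in expectation.** If $\Gamma$ is standard normal, then for all real $m$ and all $h\ge0$,
$$\Pr[|\Gamma+m|\le h]=\frac{e^{-m^2/2}}{\sqrt{2\pi}}\int_{-h}^h\cosh(mt)\,e^{-t^2/2}\,dt\ge\frac{2h}{\sqrt{2\pi}}\,e^{-(m^2+h^2)/2}.$$
For $i\in\mathcal I$, put $m_i^2=p_i/((1-\epsilon)p)$. Lemma 3 gives $x_i^2\le m_i^2\,p\Sigma_{ii}$. For $0\le t\le2\tau$, apply the inequality with $h=t/(\sqrt p\,\sigma_i)$, noting that $h^2=O(\zeta^2/\epsilon)=O(\epsilon)$. We get
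$$\Pr[|y_i|\le t]\ge(1-O(\epsilon))\frac{2t}{\sqrt{2\pi p}}\cdot\frac{e^{-m_i^2/2}}{\sigma_i}.$$
This also holds when $\Sigma_{ii}=0$, since then $y_i=0$.

Over $\mathcal I$, the average of $m_i^2$ is at most $1+O(\epsilon)$, and the average of $\sigma_i^2$ is at most $(1+O(\epsilon))s^2$. The AM–GM inequality gives
$$\sum_{i\in\mathcal I}\Pr[|y_i|\le t]\ge(1-O(\epsilon))\frac{2tN}{\sqrt{2\pi ep}\,s}=(1-O(\epsilon))\,\frac t\tau\,\zeta N.\tag{8}$$

**Concentration.** For $t\in\{\epsilon\tau,2\epsilon\tau,\dots,2\tau\}$, let $\psi_t$ equal one on $[-t,t]$, vanish outside $[-t-\epsilon\tau,t+\epsilon\tau]$, and be linear in between. This function is $1/(\epsilon\tau)$-Lipschitz, so the Gaussian covariance identity gives
$$|\mathrm{Cov}(\psi_t(y_i),\psi_t(y_j))|\le\frac{p\,|\Sigma_{ij}|}{\epsilon^2\tau^2}.$$
Using Lemma 3 and $\tau^2\ge\zeta^2p\epsilon\kappa U/N$,
$$\mathrm{Var}\sum_{i\in\mathcal I}\psi_t(y_i)\le\frac{N^2}{\epsilon^3\zeta^2\sqrt K}.$$
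Choose $K=K(\epsilon,\zeta)$ large. By Chebyshev's inequality, with probability at least $1-\epsilon$ all $2/\epsilon$ sums are within $\epsilon\zeta N$ of their means. Call this event $\mathcal G$.

On $\mathcal G$, inequality (8) shows that for $k\le\lceil\zeta N\rceil$, the $k$-th smallest $|y_i|$ with $i\in\mathcal I$ is at most $\tau\big(k/(\zeta N)+O(\epsilon)\big)$. Let $S\subseteq\mathcal I$ index the $\lceil\zeta N\rceil$ smallest. Summing squares, on $\mathcal G$ we have
$$\|y_S\|^2\le(1+O(\epsilon))\frac{\zeta N\tau^2}3=(1+O(\epsilon))\,R\,(E_1+\epsilon U).\tag{9}$$

**The error.** Apply (1) with $\theta'=y-y_S$:
$$f(\theta)\le f(y)+\epsilon^{-1}\|g_S\|^2+(1+\epsilon)\|y_S\|^2.$$
Each $g_i$ is Gaussian, so $\mathbb Eg_i^4\le3(\mathbb Eg_i^2)^2$. By Cauchy–Schwarz and $|S|\le2\zeta N$,
$$\mathbb E\|g_S\|^2\le\Big(2\zeta N\sum_{i\in\mathcal I}\mathbb Eg_i^4\Big)^{1/2}\le\frac{\sqrt{6\zeta}\,U}\epsilon=O(\epsilon^2)U.$$
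Combining this with (9) and $f(x)+E_1\le U$,
$$\mathbb E[f(\theta)\mathbf 1_{\mathcal G}]\le f(x)+RE_1+O(\epsilon)\max\{1,R\}U\le(1+O(\epsilon))\max\{1,R\}\,\mathrm{OPT}.$$
Markov's inequality conditional on $\mathcal G$, with $O(1/\epsilon)$ repetitions, completes the proof. ∎

### A.5 Lattices and Semi-Structured Sparsity

*Proof of Theorem 3.* By Theorem 1, it suffices to show that $R_\kappa\le1$ exactly when $\kappa\le m$.

**The case $\kappa\le m$.** Take any test and condition on its type. Let $x=\mathbb Ea$ and $v=\mathbb E\|a-x\|^2$. The average of $m$ independent copies of $a$ lies in $B$, so
$$\mathrm{dist}(c,B)^2\le\|x-c\|^2+v/m.$$
Since $z$ is centered, the contribution of this type to $Y$ is
$$\|x-c\|^2+\mathbb E\big(\|a-x-z\|^2+\eta\|z\|^2\big)\ge\|x-c\|^2+\frac{\eta v}{1+\eta}\ge\|x-c\|^2+\frac v\kappa.$$
Hence $X(0)\le Y$.

**The case $\kappa>m$.** We combine types at widely separated scales, so that any single $\rho$ helps at most one of them.

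Rescale so that a shortest nonzero vector $u\in A$ has length one. Fix $\eta=1/(\kappa-1)$ and a number $\chi$ with $1/(2\kappa)<\chi<1/(2m)$. For a standard normal $\Gamma$, define
$$D(t)=\mathbb E\,\mathrm{dist}\big((\chi+t\Gamma)u,B\big)^2-\chi^2+\eta t^2.$$
The origin is the nearest point of $B$ throughout a neighborhood of $\chi u$. Therefore $D(t)\ge(1+\eta)t^2-o(t^2)$ as $t\to0$. Also $D(t)\ge\eta t^2-\chi^2$ for all $t$. So there are $0<t_0<t_1$ such that
$$D(t)\ge\eta t^2/2\ \text{ for }t\notin(t_0,t_1),\qquad D(t)\ge-(\chi/t_0)^2t^2\ \text{ for }t\in(t_0,t_1).$$

Take an integer $J\ge1+2\chi^2/(\eta t_0^2)$. Choose $x_1,\dots,x_J\in(0,2\chi-1/\kappa)$ so that the numbers $\sigma_j=(1-1/\kappa)\sqrt{x_j(1-x_j)}$ satisfy $\sigma_j\ge(t_1/t_0)\sigma_{j+1}$.

Give type $j$ the center $\chi u$ and probability $W/\sigma_j^2$, where $W$ normalizes. Let $a=u$ with probability $x_j$ and $a=0$ otherwise, and put $z=(1-1/\kappa)(a-x_ju)$. For any $\rho$, at most one $\rho\sigma_j$ lies in $(t_0,t_1)$. Thus
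$$X(\rho)-\chi^2=\sum_j\frac W{\sigma_j^2}D(\rho\sigma_j)\ge W\rho^2\Big(\frac{(J-1)\eta}2-\frac{\chi^2}{t_0^2}\Big)\ge0.$$
On the other hand, $Y$ is a weighted average of the positive numbers
$$(\chi-x_j)^2+\frac{x_j(1-x_j)}\kappa\le\chi^2-x_j\Big(2\chi-\frac1\kappa-x_j\Big)<\chi^2.$$
So $R_\kappa>1$. ∎

*Proof of Corollary 1.* Take $\eta=1/(\kappa-1)$ and a single type with $c=(1,1,1,1)$. Let $z=\pm(1,1,-1,-1)/(1+2\eta)$ with a uniform sign, and let $a=P_A(c+z)$. Then $Y=4\eta/(1+2\eta)$, while
$$\inf X=\min_{t\ge0}\big(2\,\mathbb E(1-t|\Gamma|)^2+4\eta t^2\big)=2-\frac{4}{\pi(1+2\eta)}.$$
The ratio is $1+(\frac12-\frac1\pi)(\kappa-1)$, and Theorem 1(ii) applies. ∎

### A.6 Deferred Proofs

**Proof of Lemma 1.** We follow [11, 12]. Set $\nu=\xi^2\lambda^4/(64C^4)$, which determines $r$. Then set $M=(4rC/\lambda)^2$ and $\gamma=\xi^2/(4M^2)$.

For a peaked vertex $v$, let $S_v=\{l:|u_v(l)|\ge\lambda/(4r)\}$, so that $|S_v|\le M$. Call an edge *good* if both endpoints are peaked and each of its two maps is injective on the corresponding $S_v$. At a peaked vertex, injectivity fails on at most a $\gamma M^2/2$ fraction of the edges. By regularity, the fraction of good edges is at least $\xi^2/2-\gamma M^2=\xi^2/4$.

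Let $e=\{v,v'\}$ be good, and choose $l$ with $|u_v(l)|\ge\lambda$. The other labels in its fiber lie outside $S_v$, so the sum over that fiber has absolute value at least $3\lambda/4$. The corresponding fiber at $v'$ has the same sum, and contains at most one element of $S_{v'}$. It therefore contains a label $l'$ with $|u_{v'}(l')|\ge\lambda/2$.

Label each peaked vertex independently and uniformly from $\{l:|u_v(l)|\ge\lambda/2\}$, a set of size at most $4C^2/\lambda^2$. Each good edge is satisfied with probability at least $\lambda^4/(16C^4)$. The expected fraction of satisfied edges is at least $\nu$. ∎

**Proof of Lemma 3.** We use the conditioning argument of [16, 17]. Let $E$ be the squared distance from $w$ to the vectors with at most $pN$ nonzeros, so that $E/\kappa\le\mathrm{OPT}\le E$. Let $D_i$ consist of zero and a grid of spacing at most $\epsilon\sqrt{E/(\kappa N)}$ covering $[w_i-\sqrt{\kappa E},\,w_i+\sqrt{\kappa E}]$. Rounding the nonzero entries of an optimum gives a point of $\prod_iD_i$ with at most $pN$ nonzeros and error at most $(1+\epsilon)^2\mathrm{OPT}$.

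For a given $U$, consider the following program. Its variables are distributions on $\prod_{i\in S}D_i$, for all $|S|\le K+2$, with consistent marginals. Each assignment $\alpha$ to at most $K$ coordinates that has positive probability defines a conditional mean $x$, a conditional covariance matrix $\Sigma$, and conditional probabilities $p_i=\Pr[\theta_i\ne0\mid\alpha]$. We require, for every such $\alpha$,
$$\Sigma\succeq0,\qquad f(x)+\mathrm{tr}(H\Sigma)\le U,\qquad\sum_ip_i\le pN.$$
Written in terms of moments and multiplied by $\Pr[\alpha]$, these are linear matrix inequalities. The program has polynomial size, and is feasible whenever $U\ge(1+\epsilon)^2\mathrm{OPT}$.

Take the smallest feasible $U$ of the form $(1+\epsilon)^kE/\kappa$, with $k\ge0$. Then $U\le(1+\epsilon)^3\mathrm{OPT}$. For every $\alpha$, Cauchy–Schwarz gives $x_i^2\le p_i(x_i^2+\Sigma_{ii})$, and $H\succeq\kappa^{-1}I$ gives $\mathrm{tr}\,\Sigma\le\kappa U$.

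It remains to find an $\alpha$ with weak correlations. Put
$$\Phi(\alpha)=\frac1N\sum_{i,j}\frac{\Sigma_{ij}^2}{\Sigma_{jj}},$$
with the convention $0/0=0$. Conditioning further on $\theta_j$ lowers the variance of $\theta_i$, on average, by $\mathrm{Var}(\mathbb E[\theta_i\mid\theta_j])\ge\Sigma_{ij}^2/\Sigma_{jj}$. So some extension of $\alpha$ by one coordinate lowers $\mathrm{tr}\,\Sigma$ by at least $\Phi(\alpha)$.

Since the trace stays in $[0,\kappa U]$, some assignment to at most $K$ coordinates has $\Phi(\alpha)\le\kappa U/K$. We find it by enumeration. For this assignment, Cauchy–Schwarz gives
$$\sum_{i,j}|\Sigma_{ij}|\le\big(N\Phi(\alpha)\big)^{1/2}\big(N\,\mathrm{tr}\,\Sigma\big)^{1/2}\le\frac{N\kappa U}{\sqrt K}.\qquad∎$$
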